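\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\claim}[1]{\par\medskip\noindent{\bf Claim #1:}}
\newcommand{\pclaim}{\par\noindent{\bf Proof of claim:} }
\newcommand{\eclaim}{\hfill$\blacksquare$\par\medskip}

\title{Curvature-free metastability of the proximal point algorithm in symmetric spaces and Euclidean buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a rate of metastability for the proximal point algorithm that holds simultaneously in all nonpositively curved symmetric spaces of a given dimension. It depends neither on the curvature nor on a modulus of total boundedness. The result covers a general class of Fej\'er monotone sequences, including the iterates of firmly nonexpansive maps, and the proof also shows that these converge strongly in every Euclidean building. For a symmetric space with $r$ non-flat irreducible factors, the rate iterates the counterfunction a number of times which is itself obtained by iteration, $r$ levels deep. We prove that all $r$ levels are necessary. In particular, in the hyperbolic plane the algorithm is uniformly metastable but has no uniform bound on its fluctuations.
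\end{abstract}

\section{Introduction}

Consider a proper, convex, lower semicontinuous (lsc) function $f$ which attains its infimum on a complete CAT(0) space $X$. From a point $x_0$ and step-sizes $\gamma_n>0$, the {\it proximal point algorithm} generates the sequence
\[
x_{n+1}=J_{\gamma_n}x_n,\qquad J_\gamma x={\arg\!\min}_{y\in X}\Big[f(y)+\frac1{2\gamma}d^2(x,y)\Big].
\]
In Hilbert spaces the method is due to Martinet \cite{Mar70} and Rockafellar \cite{Roc76}, and the resolvent $J_\gamma$ was brought to CAT(0) spaces by Jost \cite{Jos95}. Ba\v{c}\'ak \cite{Bac13} proved that $(x_n)$ converges weakly to a minimizer when $\sum_n\gamma_n=\infty$, and strongly if moreover $X$ is locally compact or $f$ is uniformly convex. Some extra hypothesis is needed, by an example of G\"uler \cite{Gul91}.

Even on an interval there need not be a computable rate of convergence \cite{Neu15}. The quantitative form of convergence sought in proof mining \cite{Koh08} is therefore Tao's {\it metastability} \cite{Tao08}. We measure errors relative to a bound $b>0$ on the distance from $x_0$ to a minimizer. Thus $\Phi:\N\times\N^\N\to\N$ is a {\it rate of metastability relative to $b$} if, for all $k\in\N$ and all {\it counterfunctions} $g:\N\to\N$,
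\begin{equation}\label{meta}
\exists N\le\Phi(k,g)\ \forall i,j\in[N,N+g(N)]\ \Big(d(x_i,x_j)\le\frac b{k+1}\Big).
\end{equation}
A rate in the usual sense results on replacing $k$ by $\lceil b(k+1)\rceil$.

Leu\c stean and Sipo\c s \cite{LeuSip17,LeuSip18} obtained rates of metastability for the algorithm in totally bounded CAT(0) spaces, using the theory of Fej\'er monotone sequences of Kohlenbach, Leu\c stean and Nicolae \cite{KLN18} (see \cite{Pis23} for a later extension). Their rates iterate a function built from $g$, and the number of iterations is a value of the modulus of total boundedness. This modulus is very sensitive to curvature. For the unit ball of a hyperbolic plane of curvature $-L^2$ it is exponential in $L$, the same happens for positive definite matrices, and for the balls of an infinitely branching building it does not exist. Length estimates for proximal sequences likewise involve volume, branching or angular total boundedness \cite{Oht20,LOZ21}. Rates of convergence are available under regularity assumptions on $f$ \cite{LeuSip18,KLoN19}, which we do not make.

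Since the function values converge at a speed that does not involve the geometry of $X$ \cite{Bac13}, one may ask whether curvature has to enter the bounds for the iterates. We show that in symmetric spaces it does not. By a {\it symmetric space} we always mean a simply connected Riemannian symmetric space of nonpositive curvature.

\begin{theorem}\label{intro-thm}
For every $\nu\in\N$ there is a primitive recursive functional $\Phi$ such that \eqref{meta} holds for the proximal point algorithm in every symmetric space of dimension at most $\nu$, for every $f$, all step-sizes, every $x_0$ and every $b>0$ bounding the distance from $x_0$ to a minimizer.
\end{theorem}

This is a special case of Theorem~\ref{thm-sym}, which also applies to resolvents of monotone vector fields, Krasnoselskii iterations and cyclic projections. The functional is written down in Table~\ref{table}. It is explicit except for one integer constant depending on $\nu$, which we do not compute. The same argument gives strong convergence of all these iterations, with a simpler rate, in arbitrary Euclidean buildings (Theorem~\ref{thm-build}).

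The shape of our rate differs from that in \cite{KLN18,LeuSip18}, and it has to. Kohlenbach and Safarik \cite{KohSaf14} distinguish metastability from stronger properties, such as a bound on the number of fluctuations, which lead to rates where $g$ is iterated a number of times independent of $g$. In Section~\ref{sec-lower} we show that the proximal point algorithm with constant steps separates these notions. In the hyperbolic plane there is no curvature-free rate of that shape, and each further hyperbolic factor forces exactly one more level of iteration. We also show that a bound on the dimension alone gives no uniform rate in CAT(0) spaces.

Buildings enter because they are the limits of symmetric spaces whose curvature is scaled to infinity \cite{KleLee97}, while uniform metastability corresponds to convergence in such limits \cite{AviIov13}. Our proof is finitary, however. It replaces the pigeonhole principle for small balls by a count of dimensions. Going backwards in time, each suitably chosen fluctuation adds a dimension to a nearly flat disc in the convex hull of the later iterates. Section~\ref{sec-sectors} isolates the geometry that this requires, and Section~\ref{sec-main} carries out the count.

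We end with some notation. Intervals of indices consist of integers. For $g:\N\to\N$ we write $g^{(n)}$ for the $n$-th iterate and put $g^M(n)=\max_{i\le n}g(i)$.

\section{Preliminaries and first results}

For CAT(0) spaces we refer to \cite{BriHae99,Bac14}. The point dividing the geodesic from $x$ to $y$ in the ratio $t:(1-t)$ is written $(1-t)x+ty$. One has
\begin{align}
d^2(z,(1-t)x+ty)&\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y),\label{cat}\\
d((1-t)x+ty,(1-t)x'+ty')&\le(1-t)d(x,x')+td(y,y').\label{bus}
\end{align}
We use the quasilinearization of Berg and Nikolaev \cite{BerNik08},
\[
\langle xy,uv\rangle=\tfrac12\big(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\big).
\]
It is symmetric in the two pairs and satisfies
\begin{equation}\label{cs}
\langle xz,uv\rangle=\langle xy,uv\rangle+\langle yz,uv\rangle,\qquad |\langle xy,uv\rangle|\le d(x,y)\,d(u,v).
\end{equation}
For $S\subseteq X$, let $\co(S)\supseteq S$ be the union of the geodesic segments with endpoints in $S$, and let $\co^j$ be the $j$-th iterate of this operation.

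The next definition adds convexity and square-summable steps to the uniform Fej\'er monotonicity of \cite{KLN18}.

\begin{definition}\label{def-fejer}
Let $b>0$ and let $h:\N\to\N$ be nondecreasing with $h(k)>k$. A sequence $(x_n)$ is {\it $(b,h)$-Fej\'er} if there are sets $A_0\supseteq A_1\supseteq\cdots$ with a common point $p$ such that, for all $k$:
\begin{enumerate}
\item[(F1)] $d(x_0,p)\le b$ and $\sum_n d^2(x_n,x_{n+1})\le b^2$;
\item[(F2)] $x_n\in A_k$ for $n\ge h(k)$;
\item[(F3)] $\co(A_{h(k)})\subseteq A_k$;
\item[(F4)] $d(x_{n'},y)\le d(x_n,y)+b/(k+1)$ for $y\in A_{h(k)}$ and $n\le n'\le k$.
\end{enumerate}
\end{definition}

Letting $k\to\infty$ in (F4) gives $d(x_n,p)\le b$ for all $n$. A $(b,h)$-Fej\'er sequence in a convex subset of a CAT(0) space is also $(b,h)$-Fej\'er in the whole space.

\begin{proposition}\label{prop-ex}
\begin{enumerate}[(i)]
\item If $d(x_0,p)\le b$ for a minimizer $p$ of $f$, then the proximal point algorithm, with arbitrary step-sizes, is $(b,h)$-Fej\'er for $h(k)=k+1$.
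\item Let $T$ be a nonexpansive self-map of a convex set, with a fixed point $p$. If $x_n=T^nx_0$ satisfies {\rm(F1)}, then it is $(b,h)$-Fej\'er for $h(k)=3(k+1)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take the convex sets $A_k=\{y\mid f(y)\le f(x_k)\}$, which decrease because $f(x_k)$ does. Then (F2) and (F3) are clear, while (F1) and (F4) follow from the standard inequality \cite{Bac14}
\[
d^2(x_{n+1},y)+d^2(x_n,x_{n+1})\le d^2(x_n,y)+2\gamma_n\big(f(y)-f(x_{n+1})\big).
\]

(ii) Take $A_k=\{y\mid d(y,p)\le b,\ d(y,Ty)\le b/(k+1)\}$. As $d(x_n,Tx_n)$ is nonincreasing, (F1) bounds it by $b/\sqrt{n+1}$, which gives (F2). Put $\eta=b/(3(k+1)^2)$. For $y\in A_{h(k)}$ we have $d(x_{n+1},y)\le d(x_n,y)+\eta$, whence (F4). Finally, let $u,v\in A_{h(k)}$, $D=d(u,v)$ and $y=(1-t)u+tv$. Then $d(Ty,u)\le tD+\eta$ and $d(Ty,v)\le(1-t)D+\eta$. By \eqref{cat},
\[
d^2(Ty,y)\le4t(1-t)D\eta+\eta^2\le3b\eta=b^2/(k+1)^2,
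\]
which proves (F3).
\end{proof}

In (ii), condition (F1) holds for any $b\ge d(x_0,p)$ as soon as
\[
d^2(Tx,p)+d^2(x,Tx)\le d^2(x,p)\quad\text{for all }x.
\]
This is so for firmly nonexpansive maps \cite{ALL14}, hence for resolvents of maximal monotone vector fields \cite{LLMW11}. By \eqref{cat} it is also so for $Tx=\frac12x+\frac12Sx$ with $S$ nonexpansive. For a composition of $l$ projections onto closed convex sets containing $p$, the Cauchy--Schwarz inequality gives (F1) for $b\ge\sqrt l\,d(x_0,p)$.

\section{Sector systems}\label{sec-sectors}

Let $W$ be a finite, possibly trivial, group generated by linear reflections of a Euclidean space $E$, and let $\Delta$ be a closed chamber. The fixed hyperplanes of the reflections in $W$ are the {\it walls}. For $\gamma>0$, a vector is {\it $\gamma$-regular} if its distance to each wall is either $0$ or at least $\gamma$.

\begin{definition}
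Let $Z$ be a CAT(0) space, $p\in Z$, $\delta\ge0$, and let $C_0$ be a positive integer. A {\it $\delta$-sector system} at $p$, of type $(W,C_0)$, is a family of isometric embeddings $\Delta\to Z$, called {\it sectors}, which send $0$ to $p$, whose images cover $Z$, and such that any two sectors $\sigma,\tau$ satisfy the following.
\begin{enumerate}
\item[(S1)] $d(\sigma(u),\tau(v))\ge|u-v|$ for all $u,v\in\Delta$.
\item[(S2)] If $u\in\Delta$ is $\gamma$-regular, $t\in[0,1]$ and $d(\sigma(u),\tau(u))\le(1-t)\gamma$, then $d(\sigma(tu),\tau(tu))\le C_0\delta$.
\item[(S3)] If $K\ge2$, $t>0$ and $t\ge K^{C_0}\delta$, then there are $s\in[K^{-C_0}t,t]$, an isometric embedding $\varphi:E\to Z$, an element $w\in W$ and sectors $(\sigma_{w'})_{w'\in W}$ with $\sigma_1=\sigma$, such that
\[
d(\varphi(wa),\tau(a))\le s/K,\qquad d(\varphi(w'a),\sigma_{w'}(a))\le s/K
\]
for all $w'\in W$ and all $a\in\Delta$ with $|a|\le s$.
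\end{enumerate}
\end{definition}

Condition (S2) says that nearby geodesics of the same regular type merge on their way to $p$. Condition (S3) says that two sectors nearly lie in a common flat at some scale which is not too small. A $\delta$-sector system is a $\delta'$-sector system for $\delta'\ge\delta$. Multiplying the metric by $\lambda$ turns it into a $\lambda\delta$-sector system of the same type.

\begin{lemma}\label{lem-prod}
The products of the sectors of two $\delta$-sector systems form a $\delta$-sector system in the product space. Its type depends only on the two given types.
\end{lemma}
\begin{proof}
We may assume that $C_0$ is the same for both. Conditions (S1) and (S2) are checked in each factor. For (S3), treat the first factor with $(2K)^{C_0+1}$ in place of $K$, obtaining a scale $s_1$. Then treat the second factor with $2K$ and $s_1$ in place of $K$ and $t$, obtaining $s\in[(2K)^{-C_0}s_1,s_1]$. Both errors are at most $s/(2K)$. Both applications are allowed, and $s$ is in the required range, if the new constant is large enough.
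\end{proof}

Let $P_q=GL_q(\R)/O(q)$ be the space of positive definite $q\times q$ matrices. We normalize its metric so that $d([S_1],[S_2])$ is the Euclidean norm of the vector of logarithms of the singular values of $S_1^{-1}S_2$.

\begin{proposition}\label{prop-matrix}
At each of its points, $P_q$ has a $1$-sector system whose type depends only on $q$.
\end{proposition}
\begin{proof}
By homogeneity let $p=[I]$. Let $E=\R^q$ be the space of diagonal matrices, $W$ the group of permutation matrices, and $\Delta=\{a_1\ge\dots\ge a_q\}$. The sectors are $\sigma_U(a)=[Ue^a]$ for $U\in O(q)$. They cover $P_q$ by the singular value decomposition, and (S1) follows from the Gel'fand--Naimark inequality \cite[Section III.4]{Bha97}.

It suffices to check (S2) and (S3) for $\sigma=\sigma_I$ and $\tau=\sigma_U$. Put $\lambda(S)=\log\max\{\|S\|,\|S^{-1}\|\}$, so that
\[
\lambda(S_1^{-1}S_2)\le d([S_1],[S_2])\le\sqrt q\,\lambda(S_1^{-1}S_2).
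\]
Under the hypothesis of (S2), we have $|U_{ij}|e^{u_j-u_i}\le e^{(1-t)\gamma}$. If $u_j>u_i$, then $u_j-u_i\ge\gamma$, and so $|U_{ij}|e^{t(u_j-u_i)}\le1$. The last inequality is trivial if $u_j\le u_i$. The same applies to $U^{-1}$. Hence $\lambda(e^{-tu}Ue^{tu})\le\log q$, which proves (S2).

For (S3) we need an approximate Bruhat decomposition.

\claim{1} There is $C=C(q)$ such that for $K\ge2$ and $t\ge K^C$ one can find $s\in[K^{-C}t,t]$ and $U'=V_1wV_2\in O(q)$, with $w\in W$ and $V_1,V_2$ upper triangular, satisfying
\[
\|U-U'\|\le e^{-2s},\qquad\lambda(V_1),\lambda(V_2)\le s/K.
\]
\pclaim Let $\Omega_w$ be the intersection of $O(q)$ with the Bruhat cell of $w$. It is semialgebraic and locally closed, and $\partial\Omega_w=\overline{\Omega_w}\setminus\Omega_w$ is covered by cells of shorter permutations. On $\Omega_w$ the factors $V_1,V_2$ can be chosen as continuous semialgebraic functions. By the \L ojasiewicz inequality \cite[Section 2.6]{BCR98}, there is $c\ge1$ such that $\lambda(V_1),\lambda(V_2)\le c(1+\rho)$ at all points of $\Omega_w$ at distance at least $e^{-\rho}$ from $\partial\Omega_w$, for any $\rho\ge0$.

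Put $s_i=t/(4cK)^i$. If $C$ is large, then $s_i\ge\max\{1,K^{-C}t\}$ for $i\le q^2+1$. Start with $U_0=U$, and suppose that $U_i\in\Omega_w$ satisfies $\|U-U_i\|\le e^{-2s_i}$. If its distance from $\partial\Omega_w$ is at least $e^{-3s_{i+1}}$, then its factors satisfy $\lambda\le4cs_{i+1}=s_i/K$, and we are done. Otherwise the cell of some shorter permutation contains a point $U_{i+1}$ with
\[
\|U-U_{i+1}\|\le e^{-2s_i}+e^{-3s_{i+1}}\le e^{-2s_{i+1}}.
\]
The length can drop at most $q^2$ times.
\eclaim

Set $\varphi(a)=[V_1e^a]$, and let $a\in\Delta$ with $|a|\le s$. For upper triangular $V$, the entries of $e^{-a}V^{\pm1}e^a$ are no larger in modulus than those of $V^{\pm1}$. Therefore
\[
d([Ve^a],[e^a])\le\sqrt q\,(\lambda(V)+\log q).
\]
Also $\lambda(e^{-a}U^{-1}U'e^a)\le\log2$. So $\tau(a)$ is within $O(1)$ of $[V_1wV_2e^a]$, which is within $O(1+s/K)$ of $[V_1we^a]=\varphi(wa)$.

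For $w'\in W$, write $V_1w'=U''V$ with $U''$ orthogonal and $V$ upper triangular, choosing $U''=I$ when $w'=1$. Then $\lambda(V)=\lambda(V_1)$, so $\varphi(w'a)=[U''Ve^a]$ is within $O(1+s/K)$ of $\sigma_{U''}(a)$.

To obtain (S3), use a large constant multiple $K'$ of $K$ in the claim, and take $C_0$ so large that $s\ge\max\{K',K^{-C_0}t\}$.
\end{proof}

Euclidean buildings are understood in the sense of Kleiner and Leeb \cite{KleLee97}. They are complete CAT(0) spaces, and need be neither discrete nor locally compact. The basic facts used in the next proof can be found in \cite[Sections 3 and 4]{KleLee97} and \cite{Par00}.

\begin{proposition}\label{prop-building}
At each of its points, a Euclidean building has a $0$-sector system whose type depends only on its finite Weyl group $(E,W)$.
\end{proposition}
\begin{proof}
The sectors are the Weyl chambers with tip $p$, parametrized by $\Delta$ in the type-preserving way. Condition (S1) is the fact that the $\Delta$-valued distance from $p$ is $1$-Lipschitz.

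For (S2), let $t_0\le1$ be the last parameter with $\sigma(t_0u)=\tau(t_0u)$, and assume $t_0<1$. At this point the two geodesics branch at a positive angle. By angle rigidity, this is the angle between $u$ and some $wu\ne u$. The vector $wu$ is $\gamma$-regular and lies outside $\Delta$, so $|u-wu|\ge\gamma$. Comparison gives $d(\sigma(u),\tau(u))\ge(1-t_0)\gamma$. Hence $t\le t_0$, as required.

For (S3), identify with $E$ an apartment $A$ containing $\tau(\Delta)$, so that $\tau$ is the inclusion. Let $\xi$ be the chamber at infinity of $\sigma$. A ray from $x\in A$ to an interior point of $\xi$ has an opposite direction in $A$. So it extends to a line whose other end lies in a chamber of $\partial A$ opposite to $\xi$, and this line lies in the apartment determined by these two chambers. Thus $A$ is covered by at most $|W|$ apartments $A'$ having $\xi$ at infinity. Each $A\cap A'$ is an intersection of half-spaces whose boundaries are parallel to walls. The total number of hyperplanes needed is bounded in terms of $W$.

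Fix a large constant $c$. By the pigeonhole principle there is $s\in[K^{-C_0}t,t]$ such that each of these hyperplanes is at distance at most $s/(cK)$, or more than $2s$, from $0$. Choose $o\in\Delta$ with $|o|\le s/K$ at distance more than $s/(cK)$ from every wall. The convex set $\{o+a\mid a\in\Delta,\ |a|\le s\}$ meets none of the hyperplanes, so it lies in a single $A'$.

Parametrize $A'$ by a type-preserving isometry $\varphi$ such that $\varphi(0)=\tau(o)$ and $\varphi(\Delta)$ has $\xi$ at infinity. For some $w\in W$ we have $\varphi(wa)=\tau(o+a)$ for all $a\in\Delta$ with $|a|\le s$, which gives the first estimate. Let $\sigma_{w'}$ be the sector at $p$ with the same chamber at infinity as $\varphi(w'\Delta)$. The second estimate holds because the distance between asymptotic rays does not increase.
\end{proof}

\section{The main estimate}\label{sec-main}

In this section $X=Y\times Z$ and $p=(p_Y,p_Z)$. The factor $Y$ is a Hadamard manifold of sectional curvature at least $-L^2$, where $L\ge1$. The factor $Z$ has a $\delta$-sector system at $p_Z$ of type $(W,C_0)$. Either factor may be a point. All constants, including those implied by $O(\cdot)$, depend only on $\dim Y$ and on the type.

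We replace $E$ and $\Delta$ by their products with $T_{p_Y}Y$, on which $W$ acts trivially, and put $m=\dim E$. Sectors, and the maps $\varphi$ of (S3), are extended by the exponential map of $Y$ at $p_Y$. This map does not decrease distances, and on the ball of radius $s$ it is Lipschitz with constant $\sinh(Ls)/(Ls)$. The extended sectors cover $X$ and still satisfy (S1) and (S2).

For $z\in X$ and $t\in[0,1]$ we abbreviate $(1-t)p+tz$ to $tz$. Then $t\sigma(u)=\sigma(tu)$, and $d(tz,tz')\le t\,d(z,z')$ by \eqref{bus}.

We first show that a fluctuation made of small steps can be detected from $p$ inside one sector. The merging of sectors along a chain is related to the computation of the Nagata dimension of buildings by Lang and Schlichenmaier \cite{LanSch05}.

\begin{lemma}\label{lem-pair}
There is a constant $c_1$ with the following property. Let $0<\varepsilon\le1$ and $K\ge c_1e^L/\varepsilon$. Let $z_0,\dots,z_l$ be points within distance $1$ of $p$ such that
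\[
d(z_i,z_{i+1})\le K^{-c_1},\qquad d(z_0,z_l)>\varepsilon,\qquad l\delta\le1/K.
\]
Then there are a sector $\sigma$, vectors $u,v\in\Delta$ of norm at most $2$ and a point $z\in X$ such that $\sigma(v)$ is one of the $z_i$ and, with $\ell=|u-v|$,
\[
K^{-c_1}\le\ell\le1,\quad d(z_0,z)\le\ell/K,\quad d(p,z)=|u|,\quad d\big(\tfrac12z,\sigma(\tfrac12u)\big)\le C_0l\delta.
\]
\end{lemma}
\begin{proof}
Write $z_i=\sigma_i(u_i)$. There are at most $m$ simple roots. So for one of the numbers $\beta=K^{-4i}$, $1\le i\le m+1$, no simple root takes a value in $(\beta K^{-2},\beta K^2)$ at $u_0$. Let $u\in\Delta$ be obtained from $u_0$ by setting to zero those values which are at most $\beta K^{-2}$, leaving the others and the $W$-invariant component unchanged. Then $|u-u_0|=O(\beta K^{-2})$. Since positive roots are nonnegative combinations of simple ones, $u$ is $c\beta K^2$-regular for a constant $c>0$.

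Take $c_1\ge4m+5$, so that the steps are at most $\beta$. Let $j$ be the first index with $|u_j-u_0|\ge\beta$, or $j=l$ if there is none. By (S1), $|u_i-u|\le3\beta$ for $i\le j$. The points $\sigma_i(u)$ all have the same $Y$-component, and in $Z$ the sectors are isometric. Therefore
\[
d(\sigma_i(u),\sigma_{i+1}(u))\le7\beta\le K^{-1}c\beta K^2\qquad(i<j).
\]
Applying (S2) with $t=1-1/K$ and summing, we get
\begin{equation}\label{merge}
d(\sigma_0(tu),\sigma_j(tu))\le C_0l\delta.
\end{equation}
It follows that $d(z_0,z_j)=O(e^L\beta+1/K)$, which is at most $\varepsilon$ when $c_1$ is large. Hence $j\ne l$, and so $|u_j-u_0|\ge\beta$.

Put $\sigma=\sigma_j$, $v=u_j$ and $z=\sigma_0(u)$. Then $\beta/2\le\ell\le3\beta$ and $d(z_0,z)=|u_0-u|\le\ell/K$. The last assertion follows from \eqref{merge} and \eqref{bus}.
\end{proof}

Given $h$, $g$ and a positive integer $C$, define
\begin{equation}\label{defG}
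G(n)=h^{(C)}\big(n+g^M(n)\big),\qquad G^*(n)=G^{(n)}(n).
\end{equation}

\begin{proposition}\label{prop-main}
There is a constant $C_1$ with the following property. Let $(x_n)$ be $(1,h)$-Fej\'er, with $p$ as in Definition~\ref{def-fejer}. Let $k\in\N$, $g:\N\to\N$ and $C\ge C_1$, and let $B$ be an integer such that
\[
B\ge\big((k+2)e^L\big)^{C_1},\qquad\delta\le G^*(B)^{-2}.
\]
Then there is $N\le G^*(B)$ such that $d(x_i,x_j)\le1/(k+1)$ for all $i,j\in[N,N+g(N)]$.
\end{proposition}
\begin{proof}
Put $\varepsilon=1/(k+1)$ and $K=c_2e^L/\varepsilon$, where $c_2\ge c_1$ is a large constant. Define
\[
K_m=K,\qquad K_{j-1}=K_j^{c_1+1}\quad(0\le j\le m).
\]
We shall need $B$ to exceed finitely many constant powers of $K$, and this is ensured by the choice of $C_1$.

Let $N_1=B$ and $N_{i+1}=G(N_i)$. Call the intervals $[N_i,N_i+g(N_i)]$, $1\le i\le B$, {\it windows}. They are disjoint and lie in $[0,G^*(B)]$. Thus $\delta\le1/B$, and the length $l$ of any window satisfies $l\delta\le1/B$. Suppose, for a contradiction, that the sequence has diameter greater than $\varepsilon$ on every window.

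Divide the windows into $m+1$ consecutive blocks of at least $B/(2m+2)$ windows each. Number the blocks $0,\dots,m$ {\it from the last to the first}. Let $S_j$ consist of $p$ and the terms of the sequence in blocks $0,\dots,j-1$. We prove the following for $j=0,\dots,m+1$, with suitable constants $n_j$.
\begin{quote}
(H$_j$) There are a sector $\tau$ and a $j$-dimensional Euclidean disc $D\subseteq\{a\in\Delta\mid|a|\le1\}$, of radius $\rho\in[K^{-n_j},1]$, such that every point of $\tau(D)$ is within $O(\rho/K_{j-1})$ of a point of $\co^{3j}(S_j)$.
\end{quote}
Since $\dim E=m$, statement (H$_{m+1}$) is absurd. For (H$_0$) take $D=\{0\}$, $\rho=1$ and $n_0=0$.

Assume (H$_j$) for some $j\le m$. Let $a_0$ be the centre of $D$, let $e_1,\dots,e_j$ be orthonormal vectors parallel to $D$, and put $a_i=a_0+\rho e_i$. For $0\le i\le j$ choose $y_i\in\co^{3j}(S_j)$ within $O(\rho/K_{j-1})$ of $\tau(a_i)$. Set
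\[
\kappa=K^{-n_j}/K_{j-1}.
\]
The {\it test points} are the points $\kappa^\alpha y_i$, for $0\le i\le j$ and integers $0\le\alpha\le7C_0+5$.

\claim{1} Block $j$ contains a window on which all steps $d(x_n,x_{n+1})$, and the oscillation of $n\mapsto d(x_n,y)$ for every test point $y$, are $O(B^{-1/2})$.
\pclaim Let $N\ge B$ be the last index of block $j$. The indices of the later blocks are at least $h^{(C)}(N)$, and we may assume $C\ge3m+3$. By (F2) and (F3), the test points lie in $\co^{3j+1}(S_j)\subseteq A_{h(N)}$. By (F4), for $n\le N$ the distance $d(x_n,y)$ is within $1/B$ of $\min_{i\le n}d(x_i,y)$, which is nonincreasing in $n$ and lies in $[0,2]$.

For each window, add up the decreases of these $O(1)$ minima and the squared steps. By (F1), the sum of these quantities over the block is $O(1)$. So one of them is $O(1/B)$.
\eclaim

Apply Lemma~\ref{lem-pair}, with $K_j$ in place of $K$, to a part of this window whose end terms are more than $\varepsilon$ apart. We obtain $\sigma,u,v,z,\ell$ and two terms $z_0$ and $z'=\sigma(v)$ of the sequence, both in $S_{j+1}$. Since $\ell\ge K_j^{-c_1}$,
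\begin{equation}\label{small}
1/K_{j-1}\le\ell/K_j,\qquad\kappa\le\rho\ell/K_j.
\end{equation}

Next apply (S3) to $\sigma$ and $\tau$, with $\kappa^{-7}$ and $\kappa^4$ in place of $K$ and $t$. Round the resulting scale down to an integer power $s$ of $\kappa$. Then $\kappa^{7C_0+4}\le s\le\kappa^4$, and we have $\varphi$, $w$ and $(\sigma_{w'})$ for which the errors in (S3) are at most $\kappa^6s$.

As $Ls\le\kappa^3$, the map $\varphi$ changes distances on the ball of radius $s$ by a factor $1+O(\kappa^6)$. So for $a,a'$ in this ball, \eqref{cat} gives
\begin{equation}\label{affine}
d\big(\varphi((1-t)a+ta'),\,(1-t)\varphi(a)+t\varphi(a')\big)=O(\kappa^3s).
\end{equation}
For large $B$ we have $l\delta\le\kappa^6s$. Then Lemma~\ref{lem-pair} and (S3) give
\begin{equation}\label{germ}
d(\mu z,\varphi(\mu u))=O(\kappa^6s),\quad d(\mu z',\varphi(\mu v))=O(\kappa^6s)\qquad(0\le\mu\le s/2).
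\end{equation}
Put $s'=\kappa s$, and note that the points $s'y_i$ are test points.

\claim{2} For $a\in E$ with $|a|\le s'$,
\begin{align*}
d^2(z,\varphi(a))&=|u|^2-2\langle u,a\rangle+O(\kappa s'),\\
d^2(z',\varphi(a))&=|v|^2-2\langle v,a\rangle+O(\kappa s').
\end{align*}
\pclaim Let $\mu=s/2$. Going through $\mu z$ and using \eqref{germ}, we have
\[
d(z,\varphi(a))\le(1-\mu)|u|+\mu|u-a/\mu|+O(\kappa^6s).
\]
By convexity of the square,
\[
d^2(z,\varphi(a))\le|u|^2-2\langle u,a\rangle+|a|^2/\mu+O(\kappa^6s).
\]
As $|a|^2/\mu\le2\kappa s'$, this is the upper bound. By \eqref{affine}, the midpoint of $\varphi(a)$ and $\varphi(-a)$ is within $O(\kappa^3s)$ of $p$. So \eqref{cat} gives
\[
d^2(z,\varphi(a))+d^2(z,\varphi(-a))\ge2|u|^2-O(\kappa^3s).
\]
The upper bound for $-a$ now yields the lower bound for $a$. The proof for $z'$ is the same.
\eclaim

\claim{3} $\langle v-u,we_i\rangle=O(\ell/K_j)$ for $1\le i\le j$.
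\pclaim Put $q_i=\tau(s'a_i)$. This point is within $\kappa^6s$ of $\varphi(s'wa_i)$, so Claim 2 gives
\[
\langle zz',q_0q_i\rangle=s'\rho\,\langle v-u,we_i\rangle+O(\kappa s').
\]
On the other hand,
\[
d(z,z_0)\le\ell/K_j,\quad d(q_0,q_i)=O(s'\rho),\quad d(z_0,z')\le2,
\]
and $d(q_i,s'y_i)=O(s'\rho/K_{j-1})$, also for $i=0$. Using \eqref{cs}, we first replace $z$ by $z_0$ and then $q_0,q_i$ by $s'y_0,s'y_i$:
\[
\langle zz',q_0q_i\rangle=\langle z_0z',(s'y_0)(s'y_i)\rangle+O(s'\rho\ell/K_j)+O(s'\rho/K_{j-1}).
\]
By Claim 1, the first term on the right is $O(B^{-1/2})$, which is $O(\kappa s')$ for large $B$. Compare the two expressions, divide by $s'\rho$ and use \eqref{small}.
\eclaim

We can now prove (H$_{j+1}$). Consider
\[
\Pi=\big\{\tfrac12s'\rho\,x+\tfrac12s'\ell\,wa\ \big|\ x\in[u,v],\ a\in D\big\}\subseteq E.
\]
It is the sum of a segment of length $s'\rho\ell/2$ and a $j$-dimensional disc of radius $s'\rho\ell/2$. If $c_2$ is large, Claim 3 shows that the angle between them is at least $\pi/3$. Hence $\Pi$ contains a $(j+1)$-dimensional disc of radius $s'\rho\ell/8$. Halving the radius once for each wall, we find inside it a disc $w'D'$, with $w'\in W$ and $D'\subseteq\Delta$, whose radius $\rho'$ is a constant multiple of $s'\rho\ell$. The disc $D'$ lies in the unit ball, and $\rho'\ge K^{-n_{j+1}}$ for a constant $n_{j+1}$.

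Let $x=(1-t)u+tv$ and $a\in D$. Choose $y\in\co^{3j}(S_j)$ within $O(\rho/K_{j-1})$ of $\tau(a)$. The midpoint of
\[
(1-t)(s'\rho\,z_0)+t(s'\rho\,z')\qquad\text{and}\qquad s'\ell\,y
\]
belongs to $\co^{3j+3}(S_{j+1})$. By \eqref{bus}, \eqref{affine}, \eqref{germ} and (S3), its distance from $\varphi(\frac12s'\rho x+\frac12s'\ell wa)$ is
\[
O\big(s'\rho\ell/K_j+s'\ell\rho/K_{j-1}+\kappa^3s\big)=O(\rho'/K_j).
\]
Finally, $d(\sigma_{w'}(a'),\varphi(w'a'))\le\kappa^6s$ for $a'\in D'$. So $\sigma_{w'}$ and $D'$ satisfy (H$_{j+1}$).
\end{proof}

\section{Rates of metastability for buildings and symmetric spaces}

The rates are collected in Table~\ref{table}. They depend only on $h$ and on an integer $C$. For the proximal point algorithm one has $h(k)=k+1$, so the step-sizes do not enter.

\begin{table}[ht!]
\centering
\begin{tabular}{|l|}
\hline\\[-2mm]
$G(n)=h^{(C)}\big(n+g^M(n)\big)$\\[2mm]
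$G^*(n)=G^{(n)}(n)$\\[2mm]
$\Phi_0(k,g)=G^*\big((k+2)^C\big)$\\[2mm]
$\Phi_{j+1}(k,g)=G^*\big(2^{C\,\Phi_j(k,g)^2}\big)$\\[2mm]
\hline
\end{tabular}
\caption{The functionals $\Phi_0\le\Phi_1\le\cdots$}\label{table}
\end{table}

\begin{theorem}\label{thm-build}
For every finite Weyl group $(E,W)$ there is $C$ such that $\Phi_0$ is a rate of metastability, relative to $b$, for every $(b,h)$-Fej\'er sequence in every Euclidean building with this Weyl group. In particular, such sequences converge strongly.
\end{theorem}
\begin{proof}
Divide the metric by $b$. Apply Propositions~\ref{prop-building} and~\ref{prop-main} with $Y$ a point, $L=1$, $\delta=0$, $C\ge3C_1$ and $B=(k+2)^C$. A metastable sequence is Cauchy, and the building is complete.
\end{proof}

In Proposition~\ref{prop-ex}(ii) the limit is a fixed point of $T$. In Proposition~\ref{prop-ex}(i) it is a minimizer when $\sum_n\gamma_n=\infty$, by \cite{Bac13}.

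We come to the main result. Together with Proposition~\ref{prop-ex}(i) it gives Theorem~\ref{intro-thm}, with $\Phi=\Phi_\nu$.

\begin{theorem}\label{thm-sym}
For every $\nu$ there is $C$ with the following property. Let $X$ be a symmetric space of dimension at most $\nu$ with $r$ non-flat irreducible factors. Then $\Phi_r$ is a rate of metastability, relative to $b$, for every $(b,h)$-Fej\'er sequence in $X$.
\end{theorem}
\begin{proof}
Rescaling, we may assume $b=1$. Put $q=\nu(\nu+1)/2$. Through the adjoint representation of its isometry group, each non-flat irreducible factor is homothetic to a complete totally geodesic submanifold of $P_q$ \cite[Section 2.6]{Ebe96}. Write $\delta P_q$ for $P_q$ with its metric multiplied by $\delta$. We may thus assume that
\[
X=\R^\nu\times\delta_1P_q\times\dots\times\delta_rP_q,\qquad\delta_1\ge\dots\ge\delta_r>0.
\]
Put $\delta_{r+1}=0$. Fix $k$ and $g$, and abbreviate $\Phi_j(k,g)$ to $\Phi_j$. Let $j\in[0,r]$ be the least index with
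\[
\delta_{j+1}\le\Phi_j^{-2}.
\]
Let $Y$ be the product of $\R^\nu$ and the first $j$ of the other factors, and let $Z$ be the product of the remaining ones. By Proposition~\ref{prop-matrix} and Lemma~\ref{lem-prod}, $Z$ has a $\delta_{j+1}$-sector system at every point. Given $\nu$, only finitely many types and values of $\dim Y$ occur, so one constant $C_1$ serves in Proposition~\ref{prop-main} for all of them.

If $j=0$, then $Y$ is flat, and we take $L=1$ and $B=(k+2)^C$. If $j>0$, then $\delta_j>\Phi_{j-1}^{-2}$ by minimality. Since the curvature of $P_q$ is bounded, we may take $L=c\,\Phi_{j-1}^2$ with $c=c(\nu)$, and we put $B=2^{C\Phi_{j-1}^2}$. Note that $\Phi_{j-1}\ge k+2$.

In both cases $B\ge((k+2)e^L)^{C_1}$ if $C$ is large enough in terms of $\nu$, and $G^*(B)=\Phi_j$. Proposition~\ref{prop-main} provides the required $N\le\Phi_j\le\Phi_r$.
\end{proof}

For hyperbolic spaces, and for $P_q$ itself, $r=1$. Thus on positive definite matrices of a given size, the single functional $\Phi_1$ controls the relative error however far $x_0$ is from the solution set.

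\section{Lower bounds}\label{sec-lower}

Steepest descent curves in the hyperbolic plane $\mathbb H^2$ can be very long; see Giannotti and Spiro \cite{GiaSpi12} for the quasiconvex setting. We need a convex example with prescribed timing, and we obtain it by following a horocycle. To pass from the gradient flow $c(t)$ of $f$ starting at $x_0$ to the algorithm with $\gamma_n=1$, we use the estimate
\begin{equation}\label{ags}
d^2(x_n,c(n))\le f(x_0)-\min f\qquad(n\in\N),
\end{equation}
which holds in every complete CAT(0) space \cite[Theorem 4.0.4]{AGS08}.

\begin{lemma}\label{lem-horo}
Let $\Lambda\ge e^4$ be an integer. Let $T_0,\dots,T_\Lambda$ be positive integers with $T_{j+1}\ge2e^{\Lambda^3}T_j$. Then there are a continuous convex function on $\mathbb H^2$ and a point $x_0$ within $5\log\Lambda$ of a minimizer such that the algorithm with $\gamma_n=1$ satisfies
\[
d(x_n,x_{n'})\ge\log\Lambda\quad\text{whenever }1\le j<\Lambda,\ n\le T_j\text{ and }n'\ge2T_{j+1}.
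\]
\end{lemma}
\begin{proof}
We use the upper half-plane, with coordinates $(\xi,y)$ and curvature $-1$. Along a unit speed geodesic, each function $\psi=(\alpha-\beta\xi)/y$ satisfies $\psi''=\psi$, so its positive part is convex. Taking suprema, we see that $f=F(\xi)/y$ is convex for every convex $F:\R\to[0,\infty)$.

For $1\le j\le\Lambda$ and $\xi\in[(j-1)\Lambda,j\Lambda)$, put
\[
v(\xi)=v_je^{-\Lambda^2(\xi-(j-1)\Lambda)},
\]
where the constants $v_j$ are determined by $\int_0^{j\Lambda}d\xi/v=2T_j$. The growth of the $T_j$ gives $v_1\le1$ and $v_{j+1}\le e^{-\Lambda^3}v_j$. So $e^{\Lambda^2\xi}v(\xi)$ is nonincreasing on $[0,\Lambda^2)$. Extend $v$ by $v_1$ to the left and by $0$ to the right, and let $F(\xi)=\int_\xi^\infty v$. Then $F$ is convex, and $0\le F\le v/\Lambda^2$ on $[0,\Lambda^2)$.

Take $x_0=(0,1)$. Then $f(x_0)\le1$, and the minimizer $(\Lambda^2,1)$ is within $5\log\Lambda$ of $x_0$. Until it stops on the line $\xi=\Lambda^2$, the gradient flow satisfies
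\[
\xi'=y\,v(\xi),\qquad y'=F(\xi),
\]
except at finitely many times. Hence $d(y^2)/d\xi=2F/v\le2/\Lambda^2$, and $1\le y\le\sqrt3$ throughout. The flow therefore reaches $\xi=j\Lambda$ at a time between $T_j$ and $2T_j$.

For $n,n'$ as in the statement, the first coordinates of $c(n)$ and $c(n')$ differ by at least $\Lambda$. So $\cosh d(c(n),c(n'))\ge\Lambda^2/6$. By \eqref{ags}, $d(x_n,x_{n'})\ge2\log\Lambda-4\ge\log\Lambda$.
\end{proof}

Looking at the times $T_1,T_3,T_5,\dots$ and putting $b=5\log\Lambda$, we find about $e^{b/5}/2$ successive jumps of size at least $b/5$. Thus the number of fluctuations, relative to $b$, has no uniform bound in $\mathbb H^2$.

\begin{theorem}\label{thm-lower}
Let $u:\N\to\N$ be nondecreasing, with $u(n)\ge n^3$ and with $u(n)/n$ nondecreasing for $n\ge1$. Let $n_0$ exceed a suitable absolute constant, and put
\[
g(n)=2u(\max\{n,n_0\}),\qquad R(n)=u^{(\lfloor(\log n)^{1/5}\rfloor)}(n).
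\]
For every $r\ge1$ there are a product of $r$ rescaled hyperbolic planes, a continuous convex function on it and a point $x_0$ within $\sqrt r$ of a minimizer, such that the algorithm with $\gamma_n=1$ satisfies
\[
d(x_N,x_{N+g(N)})\ge1/5\qquad\text{for all }N\le R^{(r)}(n_0).
\]
\end{theorem}
\begin{proof}
For an integer $T_0\ge n_0$, put
\[
\Lambda=\lfloor(\log T_0)^{1/4}\rfloor,\qquad T_1=T_0^2,\qquad T_{j+2}=u(T_j).
\]
The ratios $T_1/T_0$ and $T_2/T_1$ are at least $T_0$, and $T_{j+3}/T_{j+2}\ge T_{j+1}/T_j$. As $T_0\ge2e^{\Lambda^3}$, Lemma~\ref{lem-horo} applies. Divide the metric by $5\log\Lambda$ and the function by $(5\log\Lambda)^2$. This does not change the iterates.

If $1\le j<\Lambda$ and $N\in[T_{j-1},T_j]$, then $N+g(N)\ge2T_{j+1}$, and so $d(x_N,x_{N+g(N)})\ge1/5$. Since
\[
T_{\Lambda-1}\ge u^{(\lfloor(\Lambda-1)/2\rfloor)}(T_0)\ge R(T_0),
\]
this covers all $N\in[T_0,R(T_0)]$. When $T_0=n_0$ the inequality also holds for $N<n_0$, because then $g(N)=2T_2$.

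Carry out the construction for $T_0=R^{(i)}(n_0)$, $0\le i<r$. Take the product of the planes and the sum of the functions. The resolvent of the sum acts on each factor separately, and the result follows.
\end{proof}

For $u(n)=n^3$ one has $\log R(n)=3^{\lfloor(\log n)^{1/5}\rfloor}\log n$. So already for a cubic counterfunction the lower bound exceeds a tower of exponentials of height $r$. Faster counterfunctions show that the index in Theorem~\ref{thm-sym} is exact.

\begin{corollary}\label{cor-exact}
Let $r\ge1$. For no choice of $C$ and $h$ is $\Phi_{r-1}$ a rate of metastability, relative to $b$, for the proximal point algorithm with $\gamma_n=1$ on all products of $r$ rescaled hyperbolic planes.
\end{corollary}
\begin{proof}
Let $k=\lceil5\sqrt r\rceil$. In Theorem~\ref{thm-lower}, choose
\[
u(n)\ge\max\big\{h^{(C)}(n),\ 2^{Cn^2},\ \exp((3n+2)^5)\big\},\qquad n_0\ge u\big((k+2)^C\big).
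\]
Then $G(n)\le u^{(3)}(\max\{n,n_0\})$. So for every $B$ and every $n\ge\max\{u(B),n_0\}$,
\[
u^{(2)}(G^*(B))\le u^{(3B+2)}(n)\le R(n).
\]
Since $2^{C\Phi_j^2}\le u(\Phi_j)$, induction gives $u^{(2)}(\Phi_j(k,g))\le R^{(j+1)}(n_0)$ for all $j$. Thus every $N\le\Phi_{r-1}(k,g)$ satisfies $d(x_N,x_{N+g(N)})\ge1/5>\sqrt r/(k+1)$.
\end{proof}

For $r=1$ this excludes every curvature-free rate obtained by composing $g$ with fixed functions a number of times independent of $g$, which is the form of the rates in \cite{LeuSip18}.

Finally, the dimension alone does not account for Theorem~\ref{thm-sym}. The following example is a two-dimensional analogue of the Hilbert space constructions of Baillon \cite{Bai78} and Hundal \cite{Hun04}.

\begin{proposition}
No single functional is a rate of metastability, relative to $b=1$, for the proximal point algorithm with $\gamma_n=1$ in all compact two-dimensional CAT(0) spaces.
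\end{proposition}
\begin{proof}
On the Euclidean cone over $[1,\infty)$, with polar coordinates $(\rho,\theta)$, let $f=\rho F(\theta)$ with $F(\theta)=e^{-\theta^3}$. Along geodesics avoiding the apex, $f$ is convex because $F''+F\ge0$. Along the others it is nonnegative, vanishes at the apex and is affine on each side of it. So $f$ is convex, and the apex is a minimizer.

Along the gradient flow from $(1,2)$ we have $\theta\to\infty$ and $d\rho/d\theta=-\rho/(3\theta^2)$, so $\rho\ge e^{-1/6}$. By \eqref{ags}, the iterates stay within $e^{-4}$ of the flow. Hence there is $g$ with $d(x_N,x_{N+g(N)})>1$ for every $N$.

Any finite initial part of $(x_n)$ lies in a compact convex set $\{\rho\le1,\ \theta\le\Theta\}$, and is generated by the algorithm for the restriction of $f$ to that set. No value $\Phi(0,g)$ can therefore serve for all $\Theta$.
\end{proof}

\end{document}
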